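# A Short Convergence Proof for the Derivative-Free Liu–Storey Method

Claude

*Autonomous unpublished manuscript*

Su and Li proved a global convergence theorem for a derivative-free Liu–Storey method for nonlinear systems $F(x)=0$. This paper gives a shorter, self-contained proof. The search direction is written as $-(I+M_k+tM_kM_k^T)F(x_k)$ with $M_k$ of rank at most one, and the line search forces $M_k\to0$ along any subsequence converging to a nonsolution near which $F$ is continuously differentiable. No recursive bound on the directions is needed. It follows that $F(x^*)^TJ(x^*)F(x^*)=0$, where $J$ is the Jacobian matrix, at every limit point $x^*$ near which $F$ is continuously differentiable. This contains the theorem of Su and Li and does not require a bounded level set.

## 1. Introduction

We are concerned with the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous. When $n$ is large, methods that use only values of $F$ are attractive. Their progress is commonly measured by $f(x)=\frac12\|F(x)\|^2$. Where $F$ has a Jacobian matrix $J$, we have $\nabla f=J^TF$. For a method that searches along $\pm F$, the natural condition at a limit point $x^*$ is therefore

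$$F(x^*)^TJ(x^*)F(x^*)=0. \tag{2}$$

La Cruz et al. [1] obtained a result of this type for the spectral residual method DF-SANE. Cheng and Li [2] combined that method with the averaged nonmonotone line search of Zhang and Hager [3]. Birgin and Martínez [4] later allowed any direction with the same norm as the residual. Conjugate gradient directions, whose length is not controlled in advance, were studied by Cheng et al. [5] and Li [6], among others.

Su and Li [7] proposed the DF-MLS method, which uses the modified Liu–Storey direction of Li and Feng [8]. They assumed that a certain level set of $f$ is bounded and that $F$ is continuously differentiable and Lipschitz continuous near it. Their main result [7, Theorem 1] states that, for an infinite sequence of iterates, either $\liminf_{k\to\infty}\|F(x_k)\|=0$ or every limit point satisfies (2). Their proof, the only one we know, rests on a descent inequality and four lemmas. Its central part bounds all the directions through a recursion, and then uses that bound to show that the conjugate gradient correction tends to zero.

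In this paper, that part is replaced by a one-line estimate of a matrix of rank at most one. The estimate involves only two consecutive iterates, so the argument takes place in a small ball around the limit point. As a by-product, (2) holds at every limit point near which $F$ is continuously differentiable, with no boundedness assumption and no alternative case.

Several ingredients are known. Lemma 1 is the averaging argument of [2, 3], arranged as in De Marchi [9], who also argues locally at a limit point. The descent inequality in Lemma 2 is that of [8] and follows an idea of Hager and Zhang [10]. Matrix representations of conjugate gradient directions go back to Perry [11]. Direct bounds on the length of such directions appear in [10] for strongly convex functions and in Grippo and Lucidi [12] under a restriction on the step length. The principle that short steps produce a small correction is Property (∗) of Gilbert and Nocedal [13]. Our closing use of the mean value theorem is that of [1], also found in [4, 7]. The contribution here is to apply the matrix form locally, which removes the recursion and the global estimates supporting it. None of the cited results is used without proof.

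Section 2 recalls the method and establishes two elementary facts about it. Section 3 proves the convergence theorem, and Section 4 concludes.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, so that $\|uv^T\|=\|u\|\,\|v\|$. We also put $F_k=F(x_k)$ and $y_{k-1}=F_k-F_{k-1}$.

## 2. Algorithm

The method of [7] is as follows.

**Algorithm 1 (DF-MLS method).**

*Step 0.* Choose $x_0\in\mathbb R^n$ and constants $t>1/4$, $0<\rho<1$, $\lambda_1,\lambda_2>0$, $0<\tau_{\min}<\tau_{\max}<1$, and $0<\alpha_{\min}<\alpha_{\max}$. Choose numbers $\eta_k>0$ with $\eta=\sum_{k\ge0}\eta_k<\infty$. Put $C_0=f(x_0)$, $Q_0=1$, and $k=0$.

*Step 1.* If $F_k=0$, stop. Otherwise, put $d_0=-F_0$ if $k=0$, and for $k\ge1$ put

$$d_k=-F_k+\beta_kd_{k-1},\qquad \beta_k=-\frac{F_k^Ty_{k-1}}{F_{k-1}^Td_{k-1}}-t\,\frac{\|y_{k-1}\|^2F_k^Td_{k-1}}{(F_{k-1}^Td_{k-1})^2}. \tag{3}$$

*Step 2.* Pick $\bar\alpha_k\in[\alpha_{\min},\alpha_{\max}]$. Let $\alpha_k$ be the first number $\alpha$ in the list $\bar\alpha_k,\rho\bar\alpha_k,\rho^2\bar\alpha_k,\dots$ for which

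$$f(x_k\pm\alpha d_k)\le C_k+\eta_k-\lambda_1\alpha^2\|d_k\|^4-\lambda_2\alpha^2f(x_k) \tag{4}$$

holds with at least one sign. Put $x_{k+1}=x_k\pm\alpha_kd_k$ with that sign, taking the plus sign if both qualify.

*Step 3.* Pick $\tau_k\in[\tau_{\min},\tau_{\max}]$ and put

$$Q_{k+1}=\tau_kQ_k+1,\qquad C_{k+1}=\frac{\tau_kQ_k(C_k+\eta_k)+f(x_{k+1})}{Q_{k+1}}. \tag{5}$$

Increase $k$ by one and return to Step 1.

In [7], the stopping test follows the line search. This gives the same infinite sequences, because $F_0=0$ forces $x_1=x_0$. From now on, we use the notation

$$\delta_k=\alpha_k\|d_k\|^2,\qquad c=1-\frac1{4t}\in(0,1).$$

The first lemma concerns the line search.

**Lemma 1.** *Every iterate of Algorithm 1 satisfies $f(x_k)\le C_k\le f(x_0)+\eta$. If the sequence of iterates is infinite, then $\delta_k\to0$.*

*Proof.* Induction in (5) gives $1\le Q_k\le1/(1-\tau_{\max})$. Hence $C_{k+1}$ is a convex combination of $C_k+\eta_k$ and $f(x_{k+1})$, in which the latter has weight $1/Q_{k+1}\ge1-\tau_{\max}$. By (4), $f(x_{k+1})\le C_k+\eta_k-\lambda_1\delta_k^2$. Therefore,

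$$0\le f(x_{k+1})\le C_{k+1}\le C_k+\eta_k-(1-\tau_{\max})\lambda_1\delta_k^2. \tag{6}$$

Since $C_0=f(x_0)$, summing the last inequality gives the bounds on $C_k$ and also $(1-\tau_{\max})\lambda_1\sum_k\delta_k^2\le f(x_0)+\eta$. ∎

The second lemma concerns the direction. For $k\ge1$, define

$$M_k=\frac{d_{k-1}y_{k-1}^T}{F_{k-1}^Td_{k-1}}.$$

**Lemma 2.** *The directions of Algorithm 1 are well defined and satisfy*

$$d_k=-(I+M_k+tM_kM_k^T)F_k\qquad(k\ge1), \tag{7}$$

$$-F_k^Td_k\ge c\|F_k\|^2\qquad(k\ge0). \tag{8}$$

*Proof.* Inequality (8) is clear for $k=0$. If it holds at $k-1$, then $F_{k-1}^Td_{k-1}\ne0$ because $F_{k-1}\ne0$. The two terms of $\beta_kd_{k-1}$ in (3) are $-M_kF_k$ and $-tM_kM_k^TF_k$, which gives (7). With $v=M_k^TF_k$, we obtain

$$-F_k^Td_k=\|F_k\|^2+F_k^Tv+t\|v\|^2=c\|F_k\|^2+t\Big\|v+\frac{F_k}{2t}\Big\|^2,$$

and (8) holds at $k$. ∎

Step 2 always terminates, since $f$ is continuous and $f(x_k)<C_k+\eta_k$. Thus the algorithm is well defined.

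## 3. Convergence Property

For comparison, we record the hypothesis of [7]. It is used only in Corollary 1.

**Assumption 1.**

(i) The set $\Omega=\{x\in\mathbb R^n: f(x)\le f(x_0)+\eta\}$ is bounded.

(ii) $F$ is continuously differentiable and Lipschitz continuous on a neighborhood of $\Omega$.

**Theorem 1.** *Let $x^*$ be a limit point of an infinite sequence $\{x_k\}$ generated by Algorithm 1. If $F$ is continuously differentiable near $x^*$, then $F(x^*)^TJ(x^*)F(x^*)=0$.*

*Proof.* We may assume that $F^*:=F(x^*)\ne0$. All limits below are taken along a subsequence on which $x_k\to x^*$. By Lemma 1,

$$\|x_k-x_{k-1}\|^2=\alpha_{k-1}\delta_{k-1}\le\alpha_{\max}\delta_{k-1}\to0,$$

so $x_{k-1}\to x^*$ and $F_{k-1}\to F^*$ as well. Let $L$ be a Lipschitz constant of $F$ on a small ball centered at $x^*$. For large $k$ in the subsequence, $\|y_{k-1}\|\le L\alpha_{k-1}\|d_{k-1}\|$, and (8) gives

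$$\|M_k\|=\frac{\|d_{k-1}\|\,\|y_{k-1}\|}{|F_{k-1}^Td_{k-1}|}\le\frac{L\,\delta_{k-1}}{c\,\|F_{k-1}\|^2}\to0. \tag{9}$$

Hence $d_k\to-F^*\ne0$ by (7), and so $\alpha_k=\delta_k/\|d_k\|^2\to0$.

In particular, $\alpha_k<\alpha_{\min}$ eventually, which means that the preceding trial step $h_k=\alpha_k/\rho$ violated (4) with both signs. Since $C_k+\eta_k\ge f(x_k)$, this yields

$$\frac{f(x_k\pm h_kd_k)-f(x_k)}{h_k}>-h_k\big(\lambda_1\|d_k\|^4+\lambda_2f(x_k)\big). \tag{10}$$

The right-hand side tends to zero. By the mean value theorem, the left-hand side equals $\pm\nabla f(z_k^\pm)^Td_k$ for some points $z_k^\pm\to x^*$, so it tends to $\mp\nabla f(x^*)^TF^*$. Both limits are nonnegative. Therefore,

$$0=\nabla f(x^*)^TF^*=F(x^*)^TJ(x^*)F(x^*).\qquad ∎$$

The main theorem of [7] follows, and its second alternative always holds.

**Corollary 1.** *Under Assumption 1, an infinite sequence generated by Algorithm 1 has a limit point, and each of its limit points satisfies (2).*

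*Proof.* By Lemma 1, the sequence lies in the compact set $\Omega$. Theorem 1 applies at any limit point in $\Omega$ by Assumption 1(ii). ∎

The two corollaries of [7] also follow, without the bounded level set.

**Corollary 2.** *Let $F$ be continuously differentiable on $\mathbb R^n$, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1.*

*(i) If $x^*$ is a limit point and $u^TJ(x^*)u\ne0$ for all $u\ne0$, then $F(x^*)=0$.*

*(ii) If $u^TJ(x)u\ne0$ for all $x$ and all $u\neq0$, then every bounded subsequence of $\{x_k\}$ converges to a solution of (1), and this solution is unique.*

*Proof.* Part (i) is immediate from (2). For (ii), suppose that $x$ and $x+u$ are both solutions. The mean value theorem applied to $s\mapsto u^TF(x+su)$ gives $u^TJ(x+su)u=0$ for some $s\in(0,1)$, so $u=0$. By (i), a bounded subsequence thus has exactly one limit point, which solves (1). ∎

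**Remark 1.** The second term of $\beta_kd_{k-1}$ is quadratic in both $y_{k-1}$ and $d_{k-1}$. In [7, Lemma 4], one factor $\|y_{k-1}\|$ is bounded by a constant, which leaves an unmatched factor $\|d_{k-1}\|$. This leads to a recursion for $\|d_k\|$, whose solution uses uniform upper and lower bounds on $\|F_k\|$. In (7), each $y_{k-1}$ is paired with a $d_{k-1}$, so (9) controls both terms at once. Moreover, $\alpha_k\to0$ along the subsequence is now a consequence of $d_k\to-F^*$. The case distinction on the step lengths in [7] and the limit $\alpha_k^2f(x_k)\to0$ are no longer needed.

## 4. Conclusion

The convergence of the DF-MLS method rests on two facts. The line search drives $\alpha_k\|d_k\|^2$ to zero. Near a nonsolution at which $F$ is continuously differentiable, this same quantity controls the distance from the next direction to the negative residual. Together they give (2) at every limit point near which $F$ is continuously differentiable. Boundedness of the level set serves only to guarantee that limit points exist. Since the algorithm is unchanged, we refer to [7] for numerical results.
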